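# A short proof of convergence for the cross-entropy method with constant smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Jones and Kroese proved two properties of the cross-entropy method on binary vectors, run with a constant smoothing parameter from a distribution of full support. The sampling distribution converges almost surely to a unit mass, and the probability of generating an optimal solution tends to 1 as the smoothing parameter tends to 0. We give a short proof under the same hypotheses. Convergence follows from a single inequality about one iteration, which shows that a suitable power of each sampling parameter is a submartingale, whatever the objective function.

*Keywords:* Cross-entropy method; Discrete optimization; Submartingale

## 1. Introduction

The cross-entropy (CE) method [7] searches for a maximizer by repeatedly drawing a sample and moving the sampling distribution towards the best points drawn. A smoothing parameter $\alpha$ sets the length of each move. This note concerns the standard version for binary vectors, in which $\alpha$ is constant and only the current sample is reinforced.

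The basic convergence theorem for this version is due to Costa, Jones and Kroese [1, Theorem 3]. Their proof follows the times at which a sampling parameter changes direction. It bounds the probability of no further change by an infinite product, deduces that the parameter is eventually monotone, and then excludes limits other than 0 and 1. Szita and Lőrincz [8] reuse that argument for online variants. Wu and Kolonko [10] show, in a more general model, that the samples eventually freeze at one solution. (We rely on the account of their result in [11], and make no claim about the details of their proof.)

Our contribution is to replace the convergence argument of [1] by one inequality. If $p_t$ is any one of the sampling parameters, $N$ is the sample size and $K=(N+1)/\alpha$, then

$$\mathbb E[p_t^K\mid\text{the past}]\ \ge\ p_{t-1}^{K-1}.$$

This shows both that $p_t$ converges and that its limit is 0 or 1. No stopping times, infinite products, zero–one law or Markov property are needed. Two ingredients come from [1] and are proved again here: the use of the event that all candidates agree in a component, and the estimate for generating an optimal solution, which we shorten by fixing the time horizon.

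Submartingales are familiar in the study of related algorithms. For population-based incremental learning, Höhfeld and Rudolph [2] treat linear objectives, and Rastegar [6] treats coordinatewise monotone objectives under tournament selection. In those settings the parameter $p_t$ itself drifts in a fixed direction, which need not happen for a general objective. The idea of seeking a function of $p_t$ that is a submartingale goes back at least to Norman's work on learning models [3,4]. Rastegar applies it, with exponential functions and the arithmetic–geometric mean inequality, to bound absorption probabilities once convergence is known. The step that we have not seen elsewhere is the use of a high power to prove convergence itself, for every objective function.

Section 2 describes the algorithm. Section 3 proves the theorem and two short corollaries, and Section 4 compares the proof with other approaches.

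## 2. The CE algorithm on binary vectors

Let $S:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$ be the objective function, where the value $-\infty$ marks infeasible vectors. Fix a maximizer $\mathbf x^*$, which need not be unique. For $\mathbf p\in[0,1]^n$, let

$$f(\mathbf x;\mathbf p)=\prod_{i=1}^n p_i^{x_i}(1-p_i)^{1-x_i},\qquad \mathbf x\in\{0,1\}^n.$$

Throughout, $0^0=1$.

**Algorithm 1** (*CE with constant smoothing*).

1. Choose $\mathbf p_0\in(0,1)^n$, a sample size $N\ge1$, an elite fraction $\rho\in(0,1)$ and a smoothing parameter $\alpha\in(0,1]$. Put $N_{\rm b}=N+1-\lceil(1-\rho)N\rceil$ and $t=1$.
2. Given the past, draw $N$ independent candidates from $f(\cdot;\mathbf p_{t-1})$.
3. Let $\mathbf w_t$ be the average of the $N_{\rm b}$ candidates with the largest values of $S$, with any rule for ties. Set
$$\mathbf p_t=(1-\alpha)\mathbf p_{t-1}+\alpha\mathbf w_t. \tag{1}$$
4. Increase $t$ by 1 and return to Step 2.

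The algorithm is run indefinitely. We write $\mathscr F_t$ for the $\sigma$-algebra generated by its first $t$ iterations, including any tie-breaking.

## 3. Convergence results

Apart from elementary probability, we use one textbook fact: *a uniformly bounded submartingale converges almost surely* [9, Chapter 11]. Remark 1 shows how to avoid even this.

### 3.1. Sampling an optimal solution

Put $c=f(\mathbf x^*;\mathbf p_0)>0$. Let $E_T$ be the event that $\mathbf x^*$ is not drawn in the first $T$ iterations.

**Lemma 1.** *For every $T\ge1$,*

$$\mathbb P(E_T)\le\bigl(1-c(1-\alpha)^{nT}\bigr)^{NT}. \tag{2}$$

**Proof.** By (1), $p_{t,i}\ge(1-\alpha)p_{t-1,i}$ and $1-p_{t,i}\ge(1-\alpha)(1-p_{t-1,i})$. Hence $f(\mathbf x^*;\mathbf p_t)\ge c(1-\alpha)^{nT}$ for $t\le T$. Each of the first $NT$ candidates therefore equals $\mathbf x^*$ with conditional probability at least $c(1-\alpha)^{nT}$, given everything that precedes it. This gives (2). □

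### 3.2. The main theorem

**Theorem 1** (*Costa, Jones and Kroese*). *Consider Algorithm 1 with any objective function and any $\mathbf p_0\in(0,1)^n$.*

(a) *For every $\alpha\in(0,1]$, the distributions $f(\cdot;\mathbf p_t)$ converge almost surely to a unit mass at a random point $\mathbf p_\infty\in\{0,1\}^n$.*

(b) *With the other inputs fixed, the probability that an optimal solution is generated tends to 1 as $\alpha\to0$.*

**Proof.** (a) Fix a component $i$, write $p_t=p_{t,i}$, and put $K=(N+1)/\alpha\ge2$. Given $\mathscr F_{t-1}$, with probability $p_{t-1}^N$ all $N$ candidates have a 1 in component $i$. In that case $w_{t,i}=1$, whichever candidates are selected, and the weighted arithmetic–geometric mean inequality gives

$$p_t=(1-\alpha)p_{t-1}+\alpha\cdot1\ \ge\ p_{t-1}^{1-\alpha}. \tag{3}$$

In all other cases $p_t\ge0$. Therefore

$$\mathbb E[p_t^K\mid\mathscr F_{t-1}]\ \ge\ p_{t-1}^{N+(1-\alpha)K}\ =\ p_{t-1}^{K-1}. \tag{4}$$

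Since $p_{t-1}^{K-1}\ge p_{t-1}^K$, the sequence $(p_t^K)$ is a bounded submartingale. Thus $p_t$ converges almost surely to some $p_\infty\in[0,1]$. Taking expectations in (4) and using bounded convergence, we obtain

$$\mathbb E\bigl[p_\infty^{K-1}(1-p_\infty)\bigr]\le0.$$

The integrand is nonnegative, so $p_\infty\in\{0,1\}$ almost surely. This holds for each of the $n$ components, and $f$ is continuous in $\mathbf p$, which proves (a).

(b) For every $T$, the probability of never generating an optimal solution is at most $\mathbb P(E_T)$. By (2), its upper limit as $\alpha\to0$ is at most $(1-c)^{NT}$. Now let $T\to\infty$. □

The proof of the theorem is complete, and does not depend on anything below.

**Remark 1** (*Avoiding martingale convergence*). Subtract $p_{t-1}^K$ from both sides of (4), take expectations and sum over $t$. The differences $\mathbb E[p_t^K]-\mathbb E[p_{t-1}^K]$ telescope, giving

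$$\mathbb E\sum_{t\ge0}p_t^{K-1}(1-p_t)\le1. \tag{5}$$

Hence $\min(p_t,1-p_t)\to0$ almost surely. If $\alpha<1$, then $p_t$ eventually stays outside the interval $[(1-\alpha)/2,(1+\alpha)/2]$. It cannot jump over this interval, because $|p_t-p_{t-1}|\le\alpha$, so it tends to 0 or to 1. If $\alpha=1$, then $p_t$ is a multiple of $1/N_{\rm b}$ for $t\ge1$. It therefore reaches 0 or 1, and both values are absorbing.

**Remark 2** (*Varying the algorithm*). The proof of Theorem 1(a) uses only that $w_{t,i}\in[0,1]$, with $w_{t,i}=1$ when all candidates have a 1 in component $i$. It therefore also covers noisy objectives and weighted averages of the current candidates. It covers varying smoothing parameters $\alpha_t\in[\alpha,1]$ too, since a larger step only increases $p_t$ in (3).

The same inequality recovers, for Algorithm 1, the freezing property of Wu and Kolonko [10].

**Corollary 1** (*Freezing*). *In Algorithm 1, almost surely all but finitely many candidates equal $\mathbf p_\infty$.*

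**Proof.** Fix a component as before. By symmetry, (5) also holds with $p_t$ and $1-p_t$ exchanged. Adding the two bounds and using $\max(p_t,1-p_t)\ge1/2$ gives

$$\mathbb E\sum_{t\ge0}\min(p_t,1-p_t)\le2^K.$$

Let $r_t=1$ if $p_t\ge1/2$, and $r_t=0$ otherwise. Given $\mathscr F_t$, a candidate drawn at iteration $t+1$ disagrees with $r_t$ in this component with probability $\min(p_t,1-p_t)$. The total number of disagreements thus has expectation at most $N2^K$, and is almost surely finite. Finally, $r_t=p_\infty$ for all large $t$. □

The method also shows why part (b) of the theorem cannot be replaced by almost sure convergence to an optimum for some small constant $\alpha$.

**Corollary 2** (*Every limit is possible*). *In Algorithm 1, every $\mathbf x\in\{0,1\}^n$ satisfies*

$$\mathbb P(\mathbf p_\infty=\mathbf x)\ge f(\mathbf x;\mathbf p_0)^{N/\alpha}>0.$$

**Proof.** Put $q_t=f(\mathbf x;\mathbf p_t)$. Given $\mathscr F_{t-1}$, all candidates equal $\mathbf x$ with probability $q_{t-1}^N$. In that case, applying the inequality in (3) to each factor of $f$ gives $q_t\ge q_{t-1}^{1-\alpha}$. Hence

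$$\mathbb E[q_t^{N/\alpha}]\ge\mathbb E[q_{t-1}^{N+(1-\alpha)N/\alpha}]=\mathbb E[q_{t-1}^{N/\alpha}]\ge\dots\ge q_0^{N/\alpha}.$$

By Theorem 1(a) and bounded convergence, the left side tends to $\mathbb P(\mathbf p_\infty=\mathbf x)$. □

## 4. Discussion and conclusion

Both the proof in [1] and the one given here rest on the fact that selection cannot affect a component on which the whole sample agrees. The earlier proof considers agreement at every future iteration. It must then solve the recursion along that infinite run, multiply the conditional probabilities, bound the product away from zero uniformly over the restart points, and pass from positive probability to probability 1. The last step can be shortened with Lévy's zero–one law, a standard device for reinforced processes [5]. That shortcut still needs the analysis of the infinite run, and Lévy's law is itself a case of martingale convergence.

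The present proof considers agreement at one iteration only. Agreement has probability $p^N$, and it multiplies $p^K$ by at least $p^{-\alpha K}$. At $K=N/\alpha$ these factors cancel, which gives a submartingale. At $K=(N+1)/\alpha$ a factor $1/p$ is left over, and this forces the limit to be 0 or 1. The existence and the location of the limit thus come from the same calculation.

The argument needs smoothing parameters bounded away from zero, so that one finite exponent serves for all iterations. It does not address the questions raised in [1] about smoothing sequences that tend to zero.

## References

[1] A. Costa, O.D. Jones, D. Kroese, Convergence properties of the cross-entropy method for discrete optimization, Oper. Res. Lett. 35 (2007) 573–580.

[2] M. Höhfeld, G. Rudolph, Towards a theory of population-based incremental learning, in: Proceedings of the IEEE International Conference on Evolutionary Computation, 1997, pp. 1–5.

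[3] M.F. Norman, On the linear model with two absorbing barriers, J. Math. Psych. 5 (1968) 225–241.

[4] M.F. Norman, Markov Processes and Learning Models, Academic Press, New York, 1972.

[5] R. Pemantle, A survey of random processes with reinforcement, Probab. Surv. 4 (2007) 1–79.

[6] R. Rastegar, On the optimal convergence probability of univariate estimation of distribution algorithms, arXiv:0901.0597, 2009.

[7] R.Y. Rubinstein, D.P. Kroese, The Cross-Entropy Method, Springer, 2004.

[8] I. Szita, A. Lőrincz, Online variants of the cross-entropy method, arXiv:0801.1988, 2008.

[9] D. Williams, Probability with Martingales, Cambridge University Press, Cambridge, 1991.

[10] Z. Wu, M. Kolonko, Asymptotic properties of a generalized cross-entropy optimization algorithm, IEEE Trans. Evol. Comput. 18 (2014) 658–673.

[11] Z. Wu, R.H. Möhring, J. Lai, Stochastic runtime analysis of a cross-entropy algorithm for traveling salesman problems, arXiv:1612.06962, 2016.
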